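# The learning curve theorem for analogical classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Classification by analogical proportions labels a new object by a vote over triples of known objects. On Boolean attributes, the method is always correct exactly when the labelling function is affine. Its error on other functions has remained open. A 2018 bound of $4\varepsilon$ for functions at distance $\varepsilon$ from an affine function was refuted in 2025, and the proposed replacement changes the classifier and restricts the sample.

This paper determines the error of the original classifier on nearly affine functions and uniformly random samples. In every dimension $n$ and at every sample size, the error equals $(1+\Psi)\varepsilon$ up to terms of higher order. The explicit factor $1+\Psi$ decreases from at most 4 to 1 as the sample size crosses $(8/3)^{n/3}$. The worst-case error is therefore $4\varepsilon+o(\varepsilon)$, and the correction term cannot be removed. Conversely, only nearly affine functions are predicted well at all sample sizes.

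On large samples the error differs from $\varepsilon$ by at most $\varepsilon^{9-o(1)}$, and the exponent 9 is optimal. We also find the optimal exponent for nominal attributes over any fixed alphabet.

## 1. Introduction

An analogical proportion $a:b::c:x$ states that $a$ differs from $b$ as $c$ differs from $x$. An analogical classifier assumes that a proportion between the attributes of four objects extends to their labels. It finds all triples of training examples that are in proportion with a query, solves for the missing label in each, and takes a majority vote [1–4]. Several attempts have been made to establish when this inference can be trusted.

The first approach asks when the inference is never wrong. The answer of Couceiro, Hug, Prade and Richard [5] can be stated as follows:

*Analogical inference on Boolean attributes is correct for every sample if and only if the labelling function is affine over the two-element field.*

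There is a corresponding characterization for nominal attributes [6]. Neither result applies once a single label is changed.

The second approach considers a neighborhood of the affine functions. The main theorem of [7], in the form recalled in [8], asserts:

*If $f$ is within distance $\varepsilon$ of an affine function and the sample is a uniformly random subset of the cube, then the error rate exceeds $\delta$ with probability at most $4\varepsilon(1-\delta)$.*

Cunha, Lepage, Couceiro and Bouraoui [8] disproved this statement with an example in dimension four and $\delta=0$.

The third approach is the replacement developed in [8]. It keeps the factor 4 but averages the votes instead of taking their majority. It also assumes that every query has a prescribed number of triples, and that the points of these triples are on average no more corrupted than a typical point. Thus it does not give the error of the majority classifier or the required sample size.

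Related ideas occur in program checking. Blum, Luby and Rubinfeld [9] correct a nearly linear function by voting over pairs of points, each uniformly distributed given the query. The points of an analogical triple are correlated with the query, and a learner has to use whichever triples its sample contains.

To our knowledge, therefore, the problem considered in [7] is unresolved: how does the error of the analogical classifier depend on the distance to the affine functions? The goal of this work is to solve it for all sample sizes, with the optimal constant and the optimal exponent of the remainder.

## 2. Materials and methods

### 2.1. Formulation of the problem

Objects are points of $\mathbb Z_q^n$, and labels are given by a fixed function $f:\mathbb Z_q^n\to\{\pm1\}$. The Boolean case is $q=2$. We use the standard (minimal) model of analogy: $a:b::c:x$ holds if in every coordinate

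$$(a_i=b_i\text{ and }c_i=x_i)\quad\text{or}\quad(a_i=c_i\text{ and }b_i=x_i).\tag{1}$$

**The classifier.** Let $S$ be a sample and $x\notin S$ a query. A triple $(a,b,c)\in S^3$ satisfying (1) *votes* if the proportion between labels is solvable, that is, if $f(a)\in\{f(b),f(c)\}$. Its vote is the solution $f(a)f(b)f(c)$. The output $Y$ is the majority vote, with ties broken by a fair coin. If no triple votes, the classifier abstains and we write $Y=\bot$.

**The sample.** Each point belongs to $S$ independently with probability $p\in(0,1)$, so the expected sample size is $m=pq^n$. The model of [7] is $p=1/2$. The query is uniform and independent of $S$, and we condition on $x\notin S$. The coverage and the error are

$$Q=\mathbb P(Y\ne\bot),\qquad \operatorname{err}_p(f)=\frac{\mathbb P(Y=-f(x))}{Q},\tag{2}$$

with $0/0=0$. We write $\operatorname{err}(S,f)$ for the same ratio when $S$ is fixed and $x$ is uniform outside $S$.

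**The reference function.** A *product function* has the form $\chi(x)=\prod_i\varphi_i(x_i)$ with $\varphi_i:\mathbb Z_q\to\{\pm1\}$. For $q=2$ these are the affine functions. Condition (1) implies $\chi(a)\chi(b)\chi(c)=\chi(x)$. We fix a product function $\chi$ and put

$$E=\{x:f(x)\ne\chi(x)\},\qquad \varepsilon=|E|/q^n.$$

**The hypergraph of analogies.** Condition (1) is equivalent to

$$b=x+U,\qquad c=x+V,\qquad a=x+U+V,\tag{3}$$

where $U$ and $V$ have disjoint supports. There are $(2q-1)^n$ such pairs, and a *random pair* means a uniform choice among them. A pair with $U=0$ or $V=0$ uses the query itself, so it never contributes a vote. Every other pair defines an *edge* $\{U,V,U+V\}$. The pairs $(U,V)$ and $(V,U)$ give the same edge and the same vote, so we count each edge once.

This hypergraph has two properties.

- **(H1)** Two vertices lie in at most one edge. Indeed, two vertices of an edge have either disjoint or nested supports, and in each case they determine the third.
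- **(H2)** A vertex lies in at most $q^{n-1}+2^{n-1}\le q^n$ edges.

The set $Z=\{W\ne0:x+W\in S\}$ contains each vertex independently with probability $p$. It is independent of $x$, which is uniform. We call an edge

- *present* if it is contained in $Z$;
- *dirty* if one of its points $a,b,c$ lies in $E$, and *clean* otherwise;
- *silent* if $\chi(b)=\chi(c)=-\chi(x)$, and *active* otherwise.

A present clean edge votes for $\chi(x)$ if it is active and does not vote if it is silent. Finally, let

$$\Lambda=\tfrac12p^3(2q-1)^n,\qquad d=p^2q^n,\qquad \omega=\min\{\sqrt\Lambda,\ \Lambda/d\}.\tag{4}$$

The expected number of present edges is at most $\Lambda$.

### 2.2. Stability of the vote

Let $\pi$ be the uniform distribution on $\mathbb Z_q$ and let $\rho=(q-1)/(2q-1)$. For a random pair, $b$ is obtained from $x$ by keeping each coordinate with probability $\rho$ and otherwise redrawing it from $\pi$. Write $Kg(x)=\mathbb E[g(b)\mid x]$, and define

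$$\alpha_q=\inf_{\nu\ne\pi}\frac{\mathrm{KL}(\nu\,\|\,\pi)}{\mathrm{KL}(\rho\nu+(1-\rho)\pi\,\|\,\pi)},\tag{5}$$

where $\nu$ ranges over distributions on $\mathbb Z_q$. Convexity gives $\alpha_q\ge1/\rho>2$. Taking $\nu$ to be a point mass shows that $\alpha_q\to2$ as $q\to\infty$.

We use three published results. Norms refer to the uniform measure.

**(P1) The Harris and Janson inequalities** [13, Chapter 2]. Let $X$ count the present edges of a fixed family, and let $\mu=\mathbb EX$. Let $\Delta$ be the expected number of ordered pairs of distinct intersecting present edges of this family. Then

$$(1-p^3)^{\mu/p^3}\le\mathbb P(X=0)\le e^{-\mu+\Delta/2},\qquad \mathbb P(X\le\mu-t)\le e^{-t^2/(2\mu+2\Delta)}\quad(t>0).$$

By (H1) and (H2), we always have $\Delta\le3\mu d$.

**(P2) Bonami's inequality** [14]. For $q=2$ and $r\ge1$, $\ \|Kg\|_r\le\|g\|_{1+(r-1)/9}$.

**(P3) The Ahlswede–Gács theorem** [15]. For $1<\alpha<\alpha_q$ there is $r\ge\alpha$ such that $\|Kg\|_r\le\|g\|_{r/\alpha}$ for all $n$ and all $g\ge0$. Moreover, $\alpha_2=9$.

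The first lemma uses the moment method of [16].

**Lemma 1.** *Let $X$ and $\mu$ be as in (P1). For every integer $r\ge1$ and every $\delta\in(0,1)$,*

$$\mathbb EX^r\le(\mu+3rd+5r^2)^r,\tag{6}$$

$$\mathbb P(X>5r^2)\le\mu(\mu+3rd)^{r-1},\tag{7}$$

$$\mathbb P(|X-\mu|\ge\delta\Lambda)\le C_\delta e^{-c_\delta\omega}.\tag{8}$$

**Proof.** Condition on the presence of fewer than $r$ given edges, and call their vertices old. The conditional expected number of present edges of the family with no old vertex is at most $\mu$. For edges with exactly one old vertex it is at most $3rd$, by (H2). By (H1), at most $\binom{3r}2\le5r^2$ edges have two or more old vertices. Summing over sequences of $r$ edges, one edge at a time, gives (6).

If $X>5r^2$, we can greedily choose a sequence of $r$ present edges, each with at most one vertex in the union of its predecessors. The expected number of such sequences is at most the right side of (7).

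For the upper tail in (8), take $r=\lfloor c\omega\rfloor$, with $c=c(\delta)$ so small that $3rd+5r^2\le\delta\Lambda/2$. Since $\mu\le\Lambda$, Markov's inequality and (6) bound this tail by $((1+\delta/2)/(1+\delta))^r$. By (P1), the lower tail is at most $\exp(-\delta^2\Lambda/(2+6d))$. This is at most $e^{-\delta^2\omega/8}$ when $\Lambda\ge1$, and for $\Lambda<1$ the claim is trivial. ∎

For a random pair, the corruption seen from a query $x$ is

$$\sigma(x)=\mathbb P(a\in E\mid x)+\mathbb P(b\in E\mid x)+\mathbb P(c\in E\mid x).$$

Given $x$, the expected number of present dirty edges is at most $\Lambda\sigma(x)$. Put $B=\{x:\sigma(x)>1/10\}$.

**Lemma 2.** *For every $\eta\in(0,1)$,*

$$\mathbb P(x\in B)\le C_{q,\eta}\,\varepsilon^{\alpha_q-\eta}.\tag{9}$$

*For $q=2$ and $r\ge1$,*

$$\mathbb E\sigma^r\le3^r\varepsilon^{9r/(r+8)}.\tag{10}$$

*Also, for $q=2$, a uniform $x$ and a random pair, any two specified points among $x,a,b,c$ both lie in $E$ with probability at most $\varepsilon^{3/2}$.*

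**Proof.** Let $K'$ be the averaging operator that replaces every coordinate by a uniformly chosen different symbol. It is a contraction in $L^t$ for $t\ge1$. Applying this replacement to $b$ produces the conditional law of $a$: in both cases a coordinate equals $x_i$ with probability $1/(2q-1)$ and is otherwise uniform among the other symbols. Hence

$$\sigma=2K\mathbf 1_E+KK'\mathbf 1_E.$$

Now (P2) gives (10). With $\alpha=\alpha_q-\eta$, (P3) gives $\|\sigma\|_r\le3\varepsilon^{\alpha/r}$, and Markov's inequality gives (9).

For the last claim, two of the four points differ by $U$, $V$ or $U+V$. Each point is uniform and independent of $(U,V)$. The probability in question is therefore $\mathbb E[\mathbf 1_E\,Kg]$ with $g=\mathbf 1_E$ or $g=K'\mathbf 1_E$. By Hölder's inequality and (P2), it is at most $\|\mathbf 1_E\|_{4/3}\|Kg\|_4\le\varepsilon^{3/2}$. ∎

**Lemma 3.** *Let $n\ge10$ and $x\notin B$. With probability at least $1-Ce^{-c\omega}$, a strict majority of the votes at $x$ is for $\chi(x)$.*

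**Proof.** Each coordinate of $b$ equals $x_i$ with probability greater than $1/2$. Thus $\mathbb E[\chi(b)\chi(x)\mid x]$ is a product of nonnegative factors, and at most half of all pairs give silent edges. At most $1/10$ of the pairs give dirty edges. The fraction with $U=0$ or $V=0$ is at most $2(2/3)^n<1/20$.

The expected number of present clean active edges is therefore at least $0.35\Lambda$, and that of present dirty edges is at most $0.1\Lambda$. Apply (8) with $\delta=0.1$ to both counts. ∎

### 2.3. Formulation of the learning curve theorem

Let $q=2$, and identify vectors with subsets of $\{1,\dots,n\}$. Write $\chi(x)=\pm(-1)^{|x\cap I|}$ and $k=|I|$. An edge is silent exactly when $|U\cap I|$ and $|V\cap I|$ are both odd. This condition does not depend on $x$. For a random pair it has probability

$$u=\tfrac14\left(1-2\cdot3^{-k}+(-3)^{-k}\right)\in[0,\tfrac14).$$

Define

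$$\lambda=(1-u)\Lambda=\frac{1-u}{2}\,m^3\Big(\frac38\Big)^n,\qquad \Psi=\frac{2+u}{1-u}\cdot\frac{\lambda+\lambda^2/2}{e^\lambda-1}.\tag{11}$$

Note that $0<\Psi<3$.

**Theorem 1 (learning curve).** *For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. For all $n$ and $p$, every affine $\chi$, and every $f$ at distance $\varepsilon>0$ from $\chi$,*

$$\big|\operatorname{err}_p(f)-(1+\Psi)\varepsilon\big|\le C_\eta\big(\varepsilon^{21/20}\Psi+\varepsilon^{9-\eta}\big),\tag{12}$$

$$\big|Q-(1-e^{-\lambda})\big|\le C_\eta\,\varepsilon^{1/20}(1-e^{-\lambda}).\tag{13}$$

**Proof.** Since $\operatorname{err}_p(f)\le1$ and $Q\le\min\{1,\Lambda\}$, both claims are trivial when $\varepsilon$ is bounded below. We may therefore assume that $\varepsilon$ is small in terms of $\eta$. Then $n$ is large, because $\varepsilon\ge2^{-n}$.

Put $L=\ln(1/\varepsilon)$ and $\kappa=\varepsilon^{1/18}$. The inequality $2^{19}<3^{12}$ gives

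$$d=(2\Lambda)^{2/3}\big(2\cdot3^{-2/3}\big)^n\le(2\Lambda)^{2/3}\kappa,\qquad (2/3)^n\le\kappa.\tag{14}$$

*Step 1. Large samples.* Suppose that $\Lambda>L^4$. By (14), $\omega\ge L^{4/3}/2$. Lemmas 2 and 3 give $\mathbb P(Y\ne\chi(x))=O(\varepsilon^{9-\eta})$. Hence $Q=1-O(\varepsilon^{9-\eta})$ and $\operatorname{err}_p(f)=\varepsilon+O(\varepsilon^{9-\eta})$. Both $\Psi$ and $e^{-\lambda}$ are $O(\varepsilon^9)$, so the theorem holds.

From now on $\Lambda\le L^4$. The notation $\tilde O$ hides constants and powers of $L$ that depend only on $\eta$. Both $d$ and $p^3=2\Lambda3^{-n}$ are $\tilde O(\kappa)$.

*Step 2. Few present edges are dirty.* Fix an integer $r\ge163$ with $9r/(r+8)\ge9-\eta/2$, and let $J=5r^2$. Let $D$ be the number of present dirty edges. Apply (7) conditionally on $x$, and then (10):

$$\beta:=\mathbb P(D>J)\le\mathbb E\big[\Lambda\sigma(\Lambda\sigma+3rd)^{r-1}\big]=\tilde O\big(\Lambda(\mathbb E\sigma^r+\kappa^{r-1})\big)=\tilde O\big(\Lambda\varepsilon^{9-\eta/2}\big).\tag{15}$$

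*Step 3. Poisson estimates.* For a vertex set $A$, let $N_A$ count the present active edges disjoint from $A$, and let $N=N_\varnothing$. The variable $N_A$ is independent of $(x,Z\cap A)$.

If $|A|\le6J+6$, there are $(1-u)3^n/2-O(2^n)$ active edges disjoint from $A$. Thus $\mathbb EN_A=\lambda+O(\Lambda\kappa)$, and (P1) gives

$$\mathbb P(N_A=0)=e^{-\lambda}\big(1+\tilde O(\Lambda\kappa)\big).\tag{16}$$

For $|A|\le6$ we also have

$$\mathbb P(N_A\le2J)=\tilde O(e^{-\lambda}),\qquad \mathbb P(N_A=1)=\lambda e^{-\lambda}\big(1+\tilde O(\kappa)\big).\tag{17}$$

To prove the first estimate, suppose that $N_A=i\le2J$. Then some $i$ active edges are present, and $N_{A\cup A'}=0$, where $A'$ is their union. For given edges these two events are independent. By (16) and (6), $\mathbb P(N_A=i)\le2e^{-\lambda}\,\mathbb EN^i=\tilde O(e^{-\lambda})$.

For the second estimate, sum over the active edges $e$ disjoint from $A$. By (16),

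$$\sum_e\mathbb P(e\text{ is present},\ N_{A\cup e}=0)=\lambda e^{-\lambda}\big(1+\tilde O(\kappa)\big).$$

This sum is at least $\mathbb P(N_A=1)$. The excess is at most $\sum p^5\,\mathbb P(N_{A\cup e\cup e'}=0)$, taken over distinct intersecting edges $e,e'$. This last sum is $O(\Lambda de^{-\lambda})$, which proves (17).

*Step 4. A single corrupted point dominates.* For an edge $e$ and a vertex $W\in e$, call $(e,W)$ a *hit* if $e$ is present and $x+W\in E$. Call the hit *isolated* if none of the following occurs:

1. The query $x$ lies in $E$.
2. Another vertex $W'\in e$ has $x+W'\in E$.
3. Another present edge meets $e$.
4. A present edge disjoint from $e$ is dirty.

Let $H_0$ count the hits with $N_e\le2J$, and let $H$ count those among them that are not isolated. We claim that

$$\mathbb EH_0=\tilde O(\varepsilon\Lambda e^{-\lambda}),\qquad \mathbb EH=\tilde O(\varepsilon\kappa\Lambda e^{-\lambda}).\tag{18}$$

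First ignore the condition $N_e\le2J$. The expected number of hits is at most $3\Lambda\varepsilon$. By Lemma 2, the expected number of hits in cases 1 and 2 is $O(\Lambda\varepsilon^{3/2})$. In cases 3 and 4 we count each hit together with the second edge $e'$. The expected count is at most $9\Lambda\varepsilon d$ in case 3, and at most $\Lambda^2\mathbb E\sigma^2\le9\Lambda^2\varepsilon^{9/5}$ in case 4.

Now restore the condition, weakening it to $N_{e\cup e'}\le2J$ in cases 3 and 4. It is independent of the event being counted, and by (17) it has probability $\tilde O(e^{-\lambda})$. This proves (18).

Let $Y_0$ be the output obtained from the labelling $\chi$. Thus $Y_0=\chi(x)$ if $N\ge1$, and $Y_0=\bot$ otherwise. We have $Y=Y_0$ if $D=0$. The same holds if $D\le J$ and $N>2J$, since the clean active edges then outnumber the dirty ones. Therefore

$$Y\ne Y_0\ \Longrightarrow\ D>J\ \text{ or }\ H_0\ge1.\tag{19}$$

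In particular,

$$\mathbb P(Y\ne Y_0)\le\beta+\mathbb EH_0,\qquad \mathbb P(x\in E,\ Y\ne Y_0)\le\beta+\mathbb EH.\tag{20}$$

*Step 5. The effect of an isolated hit.* Multiply all labels by $\chi(x)$. Under $\chi$, the labels of $(a,b,c)$ on an active edge are $(+,+,+)$, $(-,-,+)$ or $(-,+,-)$. On a silent edge they are $(+,-,-)$.

Changing one label makes the product negative. The edge then votes for $-\chi(x)$, unless the new pattern is $(-,+,+)$, which does not vote. Call $(e,W)$ *harmful* if changing only the label at $W$ produces a vote for $-\chi(x)$. The pattern $(-,+,+)$ is one change away from each active pattern and three changes away from the silent one. So an active edge has two harmful vertices, and a silent edge has three.

Let $g=\mathbb P(Y=-\chi(x)\mid x,Z)$, and define

$$G=\sum_{\text{harmful hits }(e,W)}\Big(\mathbf 1\{N_e=0\}+\tfrac12\mathbf 1\{N_e=1\}\Big).$$

If there is no hit, then $g=G=0$. If there is an isolated hit $(e,W)$, it is the only hit. The other edges then cast exactly $N_e$ votes, all for $\chi(x)$, and again $g=G$.

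In the remaining case $H=H_0$. Then $G\le H$, and (19) gives $g\le\mathbf 1\{D>J\}+H$. Consequently $|\mathbb Eg-\mathbb EG|\le\beta+\mathbb EH$.

Harmfulness does not depend on $x$. By independence, (16) and (17),

$$\mathbb EG=\varepsilon\,(2\lambda+3u\Lambda)\Big(1+\frac\lambda2\Big)e^{-\lambda}\big(1+\tilde O(\kappa)\big)=\varepsilon\Psi\,(1-e^{-\lambda})\big(1+\tilde O(\kappa)\big).\tag{21}$$

*Step 6. Conclusion.* Splitting according to whether $x\in E$ gives the identity

$$\begin{aligned}\mathbb P(Y=-f(x))-\varepsilon Q={}&\mathbb Eg-2\,\mathbb P(x\in E,\ Y=-\chi(x))\\&-\big[\mathbb P(x\in E,\ Y=\bot)-\varepsilon\,\mathbb P(Y=\bot)\big].\end{aligned}$$

The second term and the bracket both vanish if $Y$ is replaced by $Y_0$. Indeed, $Y_0$ never equals $-\chi(x)$, and $N$ is independent of $x$. By (20), both terms are therefore $O(\beta+\mathbb EH+\varepsilon\,\mathbb EH_0)$.

We also have $\Lambda e^{-\lambda}\le\Psi(1-e^{-\lambda})$ and $\Lambda=\tilde O(1-e^{-\lambda})$. With (15), (18) and (21), this yields

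$$\mathbb P(Y=-f(x))-\varepsilon Q=(1-e^{-\lambda})\Big[\varepsilon\Psi\big(1+\tilde O(\kappa)\big)+\tilde O\big(\varepsilon^{9-\eta/2}\big)\Big].$$

Similarly, (16) and (20) give $Q=(1-e^{-\lambda})(1+\tilde O(\kappa))$. Divide by $Q$ and absorb the powers of $L$, using $1/18>1/20$. This proves (12) and (13). ∎

### 2.4. Formulation of the converse theorem

Theorem 1 shows that closeness to an affine function is sufficient for a small error at every sample size. It is also necessary, with a constant that does not depend on the dimension.

**Theorem 2.** *Let $q=2$, and let $\varepsilon$ be the distance from $f$ to the nearest affine function. Then, for an absolute constant $C$,*

$$\tfrac{2}{15}\,\varepsilon\le\sup_p\operatorname{err}_p(f)\le4\varepsilon+C\varepsilon^{21/20}.\tag{22}$$

**Proof.** The upper bound follows from (12) and $\Psi<3$. It also holds for $\varepsilon=0$, when every vote is correct.

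For the lower bound, assume $\varepsilon>0$ and write $f_U(x)=f(x)f(x+U)$. For a uniform $x$ and a random pair, let

$$\theta=\mathbb P\big(f_U(x)\ne f_U(x+V)\big)=\mathbb P\big(f(a)f(b)f(c)f(x)=-1\big).$$

Given $U$, the set $V$ is a uniform subset of the complement of $U$.

Let $R$ be any random set disjoint from $U$, with $x$ independent of $(U,R)$. Draw a fresh uniform subset $V'$ of the complement of $U$. Both $(x,U,V')$ and $(x+R,U,V'+R)$ have the law of $(x,U,V)$. Comparing with $f_U(x+V')$, we obtain

$$\mathbb P\big(f_U(x)\ne f_U(x+R)\big)\le2\theta.\tag{23}$$

Now put $T=U\cup V$, and let $R$ be a uniform subset of the complement of $T$. Since $f_T(x)=f_U(x)f_V(x+U)$, two applications of (23) give $\mathbb P(f_T(x)\ne f_T(x+R))\le4\theta$.

For $y=x+R$, the product $f_T(y)f_T(y+U)$ equals $f(y)f(y+U)f(y+V)f(y+U+V)$. It is negative with probability $\theta$. Hence

$$\mathbb P\big(f_T(x)\ne f_T(x+R+U)\big)\le5\theta.$$

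Given $T$, the points $x$ and $x+R+U$ are independent and uniform. Each coordinate belongs to $T$ with probability $2/3$. The Fourier expansion of $f$ therefore gives

$$1-10\theta\le\mathbb E_T\big(\mathbb E_xf_T(x)\big)^2=\sum_{I,I'}\hat f(I)^2\hat f(I')^2\Big(-\frac13\Big)^{|I\triangle I'|}\le\frac19+\frac89\sum_I\hat f(I)^4.$$

By Parseval's identity, the last sum is at most $\max_I\hat f(I)^2=(1-2\varepsilon)^2\le1-2\varepsilon$. Thus $\theta\ge8\varepsilon/45$.

As $p\to0$, two edges are present together with probability $O(p^5)$. So $\operatorname{err}_p(f)$ tends to the fraction of wrong votes among all voting combinations of a query and an edge.

Suppose that the labels of $x,a,b,c$ have product $-1$. Then $U,V\ne0$, and one label differs from the other three. Let each of the four points serve as the query in turn, with the same $(U,V)$. When the exceptional label is in position $a$, there is no vote. In the other three cases the vote is wrong. The limit is therefore at least $3\theta/4\ge2\varepsilon/15$. ∎

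### 2.5. Formulation of the theorem for individual samples and nominal attributes

We now allow any fixed $q\ge2$. Call the sampling *dense* if $n\to\infty$ with $p\le1/2$ and $\omega\ge n^2$. This includes $p=1/2$ for every $q$. For $q=2$ it includes all $p\le1/2$ with $m\ge n^2(8/3)^{n/3}$.

**Theorem 3.** *Fix $q\ge2$ and $\eta\in(0,1)$. Let $f$ be at distance $\varepsilon$ from a product function. Under dense sampling, with probability $1-o(1)$,*

$$|\operatorname{err}(S,f)-\varepsilon|\le C_{q,\eta}\,\varepsilon^{\alpha_q-\eta}+o(1).\tag{24}$$

*The $o(1)$ terms are uniform in $f$.*

**Proof.** By Lemma 3 and a union bound, with probability at least $1-Cq^ne^{-cn^2}$ the output is $\chi(x)$ at every $x\notin S\cup B$. Outside $B$, every unseen point then receives an output, and this output is wrong exactly on $E$.

For any fixed set $A$, Hoeffding's inequality gives, with probability $1-o(1)$,

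$$\frac{|A\setminus S|}{(1-p)q^n}=\frac{|A|}{q^n}+o(1).\tag{25}$$

Apply (25) to $E$, $B$ and the whole space, and write $\tau=|B|/q^n$. The numerator of $\operatorname{err}(S,f)$ is $\varepsilon+O(\tau)+o(1)$, and its denominator lies between $1-\tau-o(1)$ and $1$. Hence $\operatorname{err}(S,f)=\varepsilon+O(\tau)+o(1)$ when $\tau\le1/2$. For $\tau>1/2$ this estimate is trivial. Now use (9). ∎

## 3. Results

### 3.1. The constant 4 and the sample threshold

The factor $(\lambda+\lambda^2/2)/(e^\lambda-1)$ in (11) decreases from 1 to 0. Thus the coverage and the error both change at sample sizes of order $(8/3)^{n/3}\approx1.387^n$. Table 1 evaluates the formulas in the limit $u\to1/4$, which corresponds to affine functions of many variables.

**Table 1.** Leading terms of the coverage and the error in Theorem 1.

| $\lambda$ | $m/(8/3)^{n/3}$ | Coverage | Error |
|---|---|---|---|
| $\to0$ | $\to0$ | $\to0$ | $4\varepsilon$ |
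| 1 | 1.39 | 0.632 | $3.62\,\varepsilon$ |
| 2 | 1.75 | 0.865 | $2.88\,\varepsilon$ |
| 4 | 2.20 | 0.982 | $1.67\,\varepsilon$ |
| 8 | 2.77 | 0.9997 | $1.04\,\varepsilon$ |
| $\to\infty$ | $\to\infty$ | $\to1$ | $\varepsilon$ |

The first row shows that the constant 4 in (22) is optimal. Some correction term is also necessary.

**Proposition 4.** *Let $n\ge3$, and let $f$ differ from the parity of all $n$ bits at one point, so that $\varepsilon=2^{-n}$. Then $\operatorname{err}_p(f)>4\varepsilon$ for all sufficiently small $p$.*

**Proof.** There are $h=(3^n-2^{n+1}+1)/2$ edges, of which $s=(3^n-2+(-1)^n)/8$ are silent. In particular, $4s>h$.

Fix an edge and let $x$ be uniform. At most one of its points $x,a,b,c$ is corrupted. By Step 5 of Theorem 1, an active edge votes with probability $1-\varepsilon$. It votes wrongly when the query or one of its two harmful vertices is corrupted, which has probability $3\varepsilon$. A silent edge votes with probability $3\varepsilon$, and always wrongly. Thus

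$$\lim_{p\to0}\operatorname{err}_p(f)=\frac{3\varepsilon h}{(h-s)(1-\varepsilon)+3\varepsilon s}.$$

This exceeds $4\varepsilon$ exactly when $(4s-h)(1-4\varepsilon)>0$, which holds for $n\ge3$. ∎

Theorem 3 determines the probability considered in [7] outside a narrow window around $\varepsilon$. Take $q=2$ and $p=1/2$, fix $\varepsilon$, and let $n\to\infty$. Then

$$\mathbb P\big(\operatorname{err}(S,f)>\delta\big)\longrightarrow\begin{cases}1,&\delta<\varepsilon-C_\eta\varepsilon^{9-\eta},\\[2pt]0,&\delta>\varepsilon+C_\eta\varepsilon^{9-\eta}.\end{cases}$$

### 3.2. Optimality of the exponent on model functions

**Theorem 5.** *Fix $q\ge2$ and $\eta>0$. There are arbitrarily small $\varepsilon>0$ with the following property. For all large $n$ there is a function $f$ at distance $\varepsilon$ from the class of product functions such that, under dense sampling, with probability $1-o(1)$,*

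$$\operatorname{err}(S,f)\ge\varepsilon+\varepsilon^{\alpha_q+\eta}.$$

*The same lower bound holds for $\operatorname{err}_p(f)$ when $n$ is large.*

**Proof.** Choose a distribution $\nu\ne\pi$ with rational entries whose ratio in (5) is at most $\alpha_q+\eta/2$. Write $\nu_t=\pi+t(\nu-\pi)$. Let $\ell$ be a large common multiple of the denominators of $\nu$. The *type* of a point is the empirical distribution of its first $\ell$ coordinates. Define

$$E=\{x:\|\operatorname{type}(x)-\nu_\rho\|_\infty\le\ell^{-1/3},\ x_{\ell+1}=0\},\qquad A=\{x:\operatorname{type}(x)=\nu,\ x_{\ell+1}=0\}.$$

These sets are disjoint for large $\ell$. Let $f=-1$ on $E$ and $f=1$ elsewhere. Stirling's formula gives

$$\varepsilon=e^{-\ell\,\mathrm{KL}(\nu_\rho\|\pi)+o(\ell)},\qquad \frac{|A|}{q^n}=e^{-\ell\,\mathrm{KL}(\nu\|\pi)+o(\ell)}\ge2\varepsilon^{\alpha_q+\eta}.$$

A nonconstant product function takes each value on at least a fraction $1/q$ of the space. So for large $\ell$ the constant 1 is the nearest product function to $f$.

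For a random pair, the types of $b$ and $c$ have mean $\pi+\rho(\operatorname{type}(x)-\pi)$. The type of $a$ has mean $\pi-(\operatorname{type}(x)-\pi)/(2q-1)$. By Hoeffding's inequality, all three are within $\ell^{-1/3}$ of their means with probability tending to 1 as $\ell\to\infty$, uniformly in $x$.

If $x\in E$, these means are close to $\nu_{\rho^2}$ and $\nu_{-\rho/(2q-1)}$, both different from $\nu_\rho$. Almost all pairs therefore have $a,b,c\notin E$. They vote for $1$, whereas $f(x)=-1$.

If $x\in A$, then for almost all pairs both $b$ and $c$ satisfy the type condition of $E$, and $a$ does not. Exactly one of $b_{\ell+1},c_{\ell+1}$ is zero with probability $(2q-2)/(2q-1)\ge2/3$. When these events occur together, the vote is $-1$, whereas $f(x)=1$.

Fix $\ell$ so large that at least $60\%$ of the pairs vote wrongly at every $x\in A\cup E$, and let $n\to\infty$. The fraction of pairs with $U=0$ or $V=0$ tends to zero. By (8) and a union bound, with probability $1-o(1)$ the output is wrong on all of $(A\cup E)\setminus S$. Both claims now follow from (25), since the denominators in the error ratios are at most 1. ∎

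Thus the exponent $\alpha_q$ in (24) cannot be increased. Neither can the exponent 9 in (12), because $\Psi\to0$ under dense sampling.

## 4. Discussion of results

The learning curve explains what was right in the bound of [7]. On a sparse sample, a prediction usually rests on one triple and is exposed to corruption at four points. On a larger sample, corrupted triples are outvoted. The classifier then reproduces the affine function, and its error comes almost entirely from the corrupted queries. Compared with [8], Theorem 1 applies to the majority classifier itself, needs no regularity of the sample, and estimates the error from both sides.

The self-correction principle is due to [9], where it succeeds at every query. Here it can fail on a small set, because the three points of a triple are correlated with the query. Theorems 3 and 5 show that the worst-case size of this set is governed by the contraction coefficient $1/\alpha_q$ of [15].

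The lower bound in Theorem 2 is a soundness statement for a four-query affinity test, and its last Fourier step is in the style of [10]. A test on the same patterns with different weights was proposed by Dinur and Golubev [11] and analyzed by Westover, Yu and Zheng [12]. We gave a direct proof for the weights that arise from random samples.

The results have several limitations. They concern the uniform distribution and a labelling fixed before the sample is drawn. The constants and the exponent $1/20$ have not been optimized, so Theorem 1 is informative only for small $\varepsilon$. For nominal attributes we treated dense samples only.

## 5. Conclusion

For a Boolean function at distance $\varepsilon$ from an affine function, the analogical classifier has error $(1+\Psi)\varepsilon$ to first order, uniformly in the dimension and the sample size. This gives the optimal bound $4\varepsilon+o(\varepsilon)$ and the sample threshold $(8/3)^{n/3}$. The largest error over all sample sizes is within constant factors of the distance to the affine functions. On large samples the worst-case excess over $\varepsilon$ has exponent 9, and exponent $\alpha_q$ for attributes with $q$ values.
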